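# Price Selection by Measurement Noise in Nash Bargaining Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the bargaining scheme of Yaïche, Mazumdar, and Rosenberg, links compute prices from traffic measurements, and these prices fix both the rates and the bills. The optimal rates are unique, but because of peak rates the bills need not be. We ask which bill is charged when the measurements contain errors. We consider the synchronous algorithm on a fixed network, with a gain that stays a fixed margin below the convergence bound. The errors are additive, centered, and i.i.d. over time, with finite fourth moment. We show that, as the product of the gain and the error variance tends to zero, the steady-state prices move as a reflected Brownian motion in the polytope of optimal prices. If the error covariance is nonsingular, the long-run bills have a limit that does not depend on the initial prices or on the gain. For uncorrelated errors of equal variance, this limit is the bill at the centroid of the polytope. It can differ from the error-free bill, and it is #P-hard to compute exactly. For such errors we also let the gain vanish with the product held fixed. If the peak rates are then removed, and the budgets are integer multiples of half that product, the mean rates are exactly the throughputs of a window-controlled queueing network.

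*Index Terms*—Bandwidth allocation, measurement noise, Nash bargaining solution, pricing, reflected Brownian motion.

## I. INTRODUCTION

An elastic connection is sold a minimum rate, declares a peak rate, and competes with other connections for what lies in between. Yaïche, Mazumdar, and Rosenberg [20] settle this competition by the Nash bargaining solution (NBS), with the users' budgets as weights. Like Low and Lapsley [12], they compute the solution by letting each link adjust a price according to its load. The same prices are then used for billing.

It is observed in [20, Remark 6.1] that the limiting prices need not be unique. This does not affect the rates. Nor does it affect the bill of a user who is below its peak rate, since such a user spends its whole budget. A user at its peak rate, however, pays its excess rate times the price of its route, and different optimal prices can give it different bills. We will see that this ambiguity arises for open sets of parameters when capacities are dimensioned to demand.

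With exact measurements the algorithm stays at any optimal price vector that it is given, so the bill depends on history. But the links of [20] measure their input over finite intervals, and the resulting randomness is left there for future work. In this paper, we ask whether measurement errors resolve the ambiguity and, if they do, *which bill they select*.

Earlier studies of noisy price algorithms concern convergence and fluctuations. Kelly, Maulloo, and Tan [8] linearize about an equilibrium. Lin and Shroff [11] and Zhang, Zheng, and Chiang [21] analyze convergence under noisy feedback. Huang and Neely [4] prove concentration near a unique multiplier. To our knowledge, selection among several multipliers has not been determined.

Outside networking, Hwang [5] finds zero-temperature limits of Gibbs laws. Katzenberger [7] and Li, Wang, and Arora [10] derive the motion of a noisy iteration along a smooth manifold of equilibria. These results do not cover our problem. The optimal prices form a polytope, the demand functions have kinks on its boundary, and the iteration is projected. Moreover, the gain need not be small, and the steady state is not a Gibbs law.

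We show that small errors make the prices diffuse over the polytope, with normal reflection at its boundary. When the errors are uncorrelated and of equal variance, the long-run bills are therefore those at the *centroid*. The proof follows the pattern of state space collapse in heavy traffic [17], [6] and uses a comparison argument of Tanaka [18]. The fact specific to this problem is that, along the polytope, the forces exerted by peak rates and by the nonnegativity of prices all act as inward normals.

We then turn to errors that are too large to neglect. It is known that window flow control yields proportional fairness in a fluid model [13] and in the limit of large populations [19]. We find an exact correspondence at every window size: under the conditions of Corollary 4.1, a smaller window is equivalent to a noisier measurement. Here the ingredients are standard, namely the Langevin limit of a projected gradient method [3], [9] and the integral representation of McKenna and Mitra [14]. The connection between them appears to be new.

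Section II sets up the model. Section III contains the selection theorem and its consequences. Section IV deals with the rates at a fixed noise level. The longer proofs are collected in the Appendix.

## II. BASIC FRAMEWORK

### A. Rates, Prices, and Bills

There are $L$ links and $N$ users. The route of user $i$ is a nonzero vector $a_i\in\{0,1\}^L$, which is the $i$th column of a matrix $A$. The user has a budget $B_i>0$ and can use an excess rate of at most $r_i=\mathrm{PR}_i-\mathrm{MR}_i\in(0,\infty)$. Link $l$ has capacity $c_l>0$ left after the minimum rates are reserved. The NBS $y^*$ is the vector of excess rates that maximizes $\sum_iB_i\ln y_i$ subject to $0<y\le r$ and $Ay\le c$.

At link prices $\mu\in\mathbb R_+^L$, the excess rate and the bill of user $i$ are

$$y_i(\mu)=\min\Big\{r_i,\frac{B_i}{a_i\cdot\mu}\Big\},\qquad \pi_i(\mu)=(a_i\cdot\mu)\,y_i(\mu).\tag{1}$$

These are (15) and (16) of [20], without the fixed tariff. Both are bounded continuous functions of $\mu$. The dual function, taken with the convex sign, is

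$$D(\mu)=c\cdot\mu+\sum_i\max_{0<y\le r_i}\big(B_i\ln y-y\,a_i\cdot\mu\big).$$

Its gradient $\nabla D=c-Ay(\mu)$ is bounded and Lipschitz. Put

$$K=\sum_i|a_i|^2r_i^2/B_i,\qquad s=c-Ay^*.$$

For unit budgets, the constant used in [20] is $\sqrt L\,K$. Every gain allowed there thus satisfies $\gamma<2/K$.

Let $\bar U$ be the set of minimizers of $D$ on $\mathbb R^L_+$, and let $\rho(\mu)$ be the Euclidean distance from $\mu$ to $\bar U$.

*Lemma 2.1:* $\bar U$ is a nonempty polytope. It consists of the $\mu\ge0$ such that

- $\mu_l=0$ if $s_l>0$;
- $a_i\cdot\mu=B_i/y_i^*$ if $y_i^*<r_i$;
- $a_i\cdot\mu\le B_i/r_i$ if $y_i^*=r_i$.

*Proof:* These are the Kuhn–Tucker conditions $s\cdot\mu=0$ and $y(\mu)=y^*$. The multipliers exist and form a bounded set, because a small positive $y$ satisfies $Ay<c$. □

*Remark 2.1:* For almost every $c$ the polytope is a point, since it is the superdifferential of the concave optimal value. But capacities are chosen by an operator. Suppose that capacity on link $l$ costs $p_l>0$ per unit, and that $c$ is chosen to maximize $\sum_iB_i\ln y_i^*-p\cdot c$. Then $c=Ay(p)$ and $p\in\bar U$. If $a_i\cdot p\ne B_i/r_i$ for all $i$, Lemma 2.1 gives

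$$\dim\bar U=L-\operatorname{rank}\{a_i:\ y_i^*<r_i\}.$$

The prices are then ambiguous whenever the routes of the users below their peaks fail to span $\mathbb R^L$. This persists under small changes of the costs, budgets, and peak rates.

### B. The Algorithm with Measurement Errors

We study the synchronous recursion (10) of [20], with budgets and with an error in each measurement:

$$\mu^{(k+1)}=\Big[\mu^{(k)}+\gamma\big(Ay(\mu^{(k)})+\sigma\zeta_k-c-\theta b\big)\Big]^+,\qquad \theta=\frac{\gamma\sigma^2}{2}.\tag{2}$$

Here $\sigma>0$, and the $\zeta_k$ are i.i.d. vectors independent of $\mu^{(0)}$. Their law is fixed, with mean zero, covariance matrix $\Sigma$, and finite fourth moment. Errors at different links may be correlated, as happens when the links count the same packets. We call $\theta$ the *noise level*.

The main case is $b=0$. A fixed offset $b\in\mathbb R^L$ lets us also treat capacities $c+\theta b$ close to $c$, which we assume positive. The objects $D$, $y^*$, and $\bar U$ always refer to $c$.

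*Definition 2.1:* A *steady state* is an invariant probability law of the Markov chain (2).

*Proposition 2.1:* Let $0<\gamma<2/K$. Then a steady state exists. For every initial price vector and every bounded continuous $f$, each limit point of $n^{-1}\sum_{k<n}\mathbb Ef(\mu^{(k)})$ equals $\int f\,d\nu$ for some steady state $\nu$.

Our results hold for every steady state. They therefore describe the long-run mean rates and bills from any starting point.

### C. Reflected Diffusions

We use two known facts. The first is due to Tanaka [18]; for an orthant it also follows from the explicit reflection map. For the second, see [3] and [9].

*Theorem 2.1:* Let $Q$ be a convex body in a Euclidean space with $\Phi$ linear, or let $Q$ be an orthant with $\Phi$ convex and $\nabla\Phi$ bounded and Lipschitz.

1) For each $x\in Q$ and each continuous path $W$ with $W(0)=0$, there is a unique pair of continuous paths $(X,R)$ such that

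$$X(t)=x+W(t)-\int_0^t\nabla\Phi(X(u))\,du+R(t)\in Q,\tag{3}$$

where $R(0)=0$, $R$ has locally bounded variation, and $(X(t)-q)\cdot dR(t)\le0$ for all $q\in Q$. The path $X$ depends continuously on $(x,W)$. It is a Markov process when $W$ is a Brownian motion.

2) If $W$ is a Brownian motion with covariance $2I$ and $e^{-\Phi}$ is integrable on $Q$, then the law on $Q$ with density proportional to $e^{-\Phi}$ is invariant.

## III. THE BILL SELECTED BY SMALL ERRORS

### A. The Selection Theorem

Let $S$ be the linear space parallel to $\bar U$, and let $P$ be the orthogonal projection onto $S$. Let $X$ be the solution of (3) in the affine hull of $\bar U$, where $Q=\bar U$, $\Phi(\mu)=b\cdot\mu$, and $W$ is a Brownian motion with covariance $2P\Sigma P$. If $\bar U$ is a point, $X$ is constant.

*Theorem 3.1:* Fix $\gamma_0<2/K$. Consider any sequence of pairs $(\gamma,\sigma)$ with $0<\gamma\le\gamma_0$ and $\theta\to0$, and put $h=\gamma\theta$.

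1) Suppose that the law of $\mu^{(0)}$ converges weakly to a law on $\bar U$. Then the process $t\mapsto\mu^{(\lfloor t/h\rfloor)}$ converges in law, on bounded time intervals, to $X$ started from that law.

2) Suppose that $v\cdot\Sigma v>0$ for all nonzero $v\in S$. Then $X$ has a unique invariant law $\nu_*$, and every sequence of steady states converges weakly to $\nu_*$. The mean rates converge to $y^*$. The mean bill of user $i$ converges to $y_i^*\,a_i\cdot\bar\mu$, where $\bar\mu$ is the mean of $\nu_*$.

3) Suppose that $P\Sigma P=v_0P$ with $v_0>0$. Then $\nu_*$ has density proportional to $e^{-b\cdot\mu/v_0}$ with respect to volume on $\bar U$. In particular, for $b=0$, $\bar\mu$ is the centroid of $\bar U$.

The proof is in the Appendix.

*Remark 3.1:* The theorem covers a small gain with errors of fixed size, and also a fixed gain with small errors. The law of the errors matters only through $P\Sigma P$. Part 3 applies to every network when $\Sigma=I$. It applies to every nonsingular $\Sigma$ when $\bar U$ is a segment.

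*Remark 3.2:* The prices need on the order of $(\gamma\sigma)^{-2}$ iterations to cross $\bar U$. During that time the rates stay near $y^*$, while the bills can change by amounts of order one. Converged rates are thus no evidence of converged bills.

### B. Two Examples

Take two links of capacity 2. User 0 crosses both, with $(B_0,r_0)=(4,2)$. User 1 uses link 1, with $(B_1,r_1)=(3,1)$. User 2 uses link 2, with $(B_2,r_2)=(4,1)$. Then $y^*=(1,1,1)$ and

$$\bar U=\{\mu:\ \mu_1+\mu_2=4,\ 0\le\mu_1\le3\}.$$

Start the error-free algorithm at zero, with $\gamma\le1/2$. Both prices follow the map $u\mapsto u+\gamma(\min\{2,2/u\}-1)$, which is nondecreasing on $[0,2]$, and they increase to 2. Users 1 and 2 each pay 2.

With small errors of any nonsingular covariance, their long-run bills approach $3/2$ and $5/2$ instead. Thus the limits of long time and of small noise do not commute. The new bills are the contested garment division [1] of the amount 4 between the claims 3 and 4.

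Next take one link with $c=\sum_ir_i$ and $\Sigma=1$. Here $\bar U=[0,\tau]$, where $\tau=\min_iB_i/r_i$. Without errors, the price jumps from $\tau$ to 0 as the capacity increases through $c$. With errors, the mean price at capacity $c+\theta b$ tends to

$$\frac1b-\frac{\tau}{e^{b\tau}-1},$$

read as $\tau/2$ at $b=0$. The jump is spread over a range of capacities whose width is of order $\theta$.

### C. Computing the Bill

Given $y^*$, the largest and smallest possible bills of a user are found by linear programming. The bill that is actually selected is harder to find.

*Proposition 3.1:* Let $\Sigma=I$ and $b=0$. Computing the limiting mean bills exactly is #P-hard. This holds even if all budgets are 1, every $r_i$ is 1 or 2, and every route has at most two links.

*Proof:* Given a finite partial order, create two links $v,v'$ for each element $v$. Create the following users, all with unit budgets:

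- for each $v$, one with route $\{v,v'\}$ and $r_i=2$;
- for each $v$, one with route $\{v\}$ and $r_i=1$;
- for each relation $u\prec v$, one with route $\{u,v'\}$ and $r_i=1$.

Let the capacity of each link be its number of users. When all prices are $1/2$, all rates are 1 and all links are full. Hence $y^*=(1,\dots,1)$.

By Lemma 2.1, $\bar U$ is given by $\mu_{v'}=1-\mu_v$, $0\le\mu_v\le1$, and $\mu_u\le\mu_v$ for $u\prec v$. It is thus an affine copy of the order polytope. By Theorem 3.1, the limiting bills of the single-link users are the coordinates of the centroid of the order polytope. Rademacher [15] proved that computing this centroid exactly is #P-hard. □

## IV. RATES AT A FIXED NOISE LEVEL

Throughout this section $b=0$, and $\bar y$ denotes the vector of mean excess rates in a steady state.

### A. Distance from the Bargaining Solution

The usual quadratic drift argument gives a bound that involves no limit.

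*Proposition 4.1:* For every $\Sigma$, every $\sigma$, and every $\gamma\in(0,2/K)$,

$$\sum_iB_i\frac{(\bar y_i-y_i^*)^2}{\bar y_i\,y_i^*}\le\frac{\theta\operatorname{tr}\Sigma}{1-\gamma K/2}.\tag{4}$$

For an exact answer, we let the measurement interval shrink. The gain per iteration is then proportional to the length of the interval, while the variance of a measured rate is inversely proportional to it. Hence $\theta$ stays fixed.

*Theorem 4.1:* Let $\Sigma=I$, and let $\gamma\to0$ with $\theta>0$ fixed. Every sequence of steady states converges weakly to the law $\nu_\theta$ on $\mathbb R_+^L$ with density proportional to $e^{-D/\theta}$.

Both results are proved in the Appendix.

*Remark 4.1:* The constant in (4) cannot be improved. Let two users with $B_i=1$ and $r_i=2$ share link 1, of capacity 2. Let the first user also cross $L-1$ links of capacity 1. Then $y^*=(1,1)$.

The function $D$ depends only on $\mu_1$ and $u=\mu_2+\dots+\mu_L$. Take $\theta=2/(3(L-2))$. Under $\nu_\theta$, the pair $(\mu_1,u)$ has density proportional to $\exp(-(D-\frac23\ln u)/\theta)$. The convex function $D-\frac23\ln u$ has its unique minimum at $(2/3,4/3)$, where the rates are $(1/2,3/2)$. Letting $\gamma\to0$ and then $L\to\infty$, both sides of (4) tend to $2/3$. This also shows that Theorem 3.1 is not uniform in the size of the network.

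### B. Equivalence with Window Flow Control

Consider a closed queueing network with the same links and routes. Link $l$ is a processor-sharing queue with exponential service at rate $c_l$. User $i$ has a window of $n_i$ packets, which cycle through the links of its route without propagation delay.

Let $m_{li}$ be the number of packets of user $i$ at link $l$, and let $m_l=\sum_im_{li}$. The stationary probability of $m$ is

$$\frac1{G(n)}\prod_l\frac{m_l!}{c_l^{m_l}\prod_im_{li}!},\tag{5}$$

where $G(n)$ is the normalizing constant [2]. The throughput of user $i$ is $G(n-e_i)/G(n)$ [16].

*Corollary 4.1:* Let $\Sigma=I$, and suppose that $n_i=B_i/\theta$ is an integer for each $i$. Let $\gamma\to0$ with $\theta$ fixed, and then let all $r_i\to\infty$. Then:

1) $\bar y_i$ converges to the throughput of user $i$ under the windows $n$.

2) $\mu/\theta$ converges in law to the vector of unfinished work at the queues, measured in time, after one fresh packet is added to each queue.

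*Proof:* Put $\tau_i=B_i/r_i$. The density of $\nu_\theta$ is proportional to $e^{-c\cdot\mu/\theta}\prod_i\psi_i(a_i\cdot\mu)$, where

$$\psi_i(\alpha)=\begin{cases}\alpha^{n_i},&\alpha\ge\tau_i,\\ \tau_i^{n_i}e^{n_i(\alpha/\tau_i-1)},&\alpha<\tau_i.\end{cases}$$

For $\tau_i\le1$ we have $\psi_i\le(1+\alpha)^{n_i}$ and $y_i\psi_i\le B_i(1+\alpha)^{n_i-1}$, so dominated convergence applies as $r\to\infty$. The limiting density of $u=\mu/\theta$ is

$$Z(n)^{-1}e^{-c\cdot u}\prod_i(a_i\cdot u)^{n_i},$$

where $Z(n)$ normalizes. The limiting mean rate is $n_iZ(n-e_i)/Z(n)$.

As in [14], we expand the product:

$$\prod_i(a_i\cdot u)^{n_i}=\Big(\prod_in_i!\Big)\sum_m\prod_l\frac{u_l^{m_l}}{\prod_im_{li}!}.$$

The sum runs over the states of the queueing network. Integration gives $Z(n)=G(n)\prod_in_i!/\prod_lc_l$, which proves part 1.

The expansion also writes the law of $u$ as a mixture with weights (5). Given $m$, the $u_l$ are independent, and $u_l$ is a sum of $m_l+1$ exponential variables of rate $c_l$. This is part 2. □

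For example, take $L$ unit links in a line, with a user of budget $B_0$ crossing all of them and a user of budget $B_l$ on link $l$ alone. Then $\sum_lu_l$ has a gamma law with shape $L+\sum_in_i$, and the long connection receives

$$\bar y_0=\frac{B_0}{B_0+B_1+\dots+B_L+(L-1)\theta}.$$

Setting $\theta=0$ gives the NBS. Each hop after the first costs this user as much as an extra competing budget $\theta$.

## V. CONCLUSION

The bargaining framework determines the rates but may leave the bills open. We have shown that small measurement errors with nonsingular covariance remove this freedom, and that uncorrelated errors of equal variance select the centroid of the optimal prices. At a fixed noise level, and without peak rates, such errors turn the small-gain algorithm into window flow control, as far as mean rates are concerned.

Our results concern synchronous updates with additive errors and no feedback delay. For general covariances we have characterized the limiting law but have no closed form for it. The asynchronous implementation remains to be studied.

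## APPENDIX

Put $h=\gamma\theta$ and $\eta_k=\sqrt{2h}\,\zeta_k-hb$. Then (2) reads

$$\mu^{(k+1)}=\big[\mu^{(k)}-\gamma\nabla D(\mu^{(k)})+\eta_k\big]^+.$$

We write $\rho_k=\rho(\mu^{(k)})$. The letter $M$ denotes constants that depend only on the network, $b$, $\gamma_0$, and the law of $\zeta_k$. We begin with a standard comparison.

*Lemma A.1:* Let $V,f\ge0$ and $C\ge0$ satisfy

$$\mathbb E[V(\mu^{(1)})\mid\mu^{(0)}=\mu]\le V(\mu)-f(\mu)+C$$

for all $\mu$. Then $\int f\,d\nu\le C$ for every steady state $\nu$.

*Proof:* Summing over $n$ steps gives, for each $j>0$,

$$\frac1n\sum_{k<n}\mathbb E\big[\min\{f(\mu^{(k)}),j\}\mid\mu^{(0)}=\mu\big]\le\min\{j,\ C+V(\mu)/n\}.$$

Integrate against $\nu$, let $n\to\infty$, and then let $j\to\infty$. □

The next lemma controls one step without requiring a small gain.

*Lemma A.2:* Let $\gamma\le\gamma_0<2/K$ and $\mu\ge0$. Let $q$ be the point of $\bar U$ nearest to $\mu$. There is a vector $w=w(\mu,\gamma)$ with $|w|\le\rho(\mu)$ such that

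$$\big|[\mu-\gamma\nabla D(\mu)+\eta]^+-q\big|\le|w+\eta|\quad\text{for all }\eta.\tag{6}$$

For each $\delta>0$ there is a $\kappa_\delta>0$, independent of $\mu$ and $\gamma$, such that

$$|w|^2\le\rho(\mu)^2-\gamma\kappa_\delta\,\rho(\mu)\quad\text{if }\rho(\mu)\ge\delta.\tag{7}$$

*Proof:* Put $g=\nabla D(\mu)-s=A(y^*-y(\mu))$ and

$$\Gamma=g\cdot(\mu-q)=\sum_i(y_i^*-y_i(\mu))(a_i\cdot\mu-a_i\cdot q).\tag{8}$$

We have $y^*=y(q)$. As a function of its route price, $y_i$ is nonincreasing with Lipschitz constant $r_i^2/B_i$. Hence $\Gamma\ge\sum_iB_i(y_i^*-y_i)^2/r_i^2$, and the Cauchy–Schwarz inequality gives $|g|^2\le K\Gamma$.

Choose $\varepsilon_0>0$ with $\gamma_0(K+\varepsilon_0)<2$. Define

$$d_l=\min\{\varepsilon_0\mu_l,s_l\},\qquad w=\mu-q-\gamma(g+d).$$

The vectors $d$ and $s-d$ are nonnegative and vanish wherever $q_l>0$. Thus $q=[q-\gamma(s-d)]^+$, and (6) follows because projection is nonexpansive.

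Also, $d\cdot q=0$ and $|d|^2\le\varepsilon_0\,d\cdot\mu$. By Cauchy–Schwarz, $|g+d|^2\le(K+\varepsilon_0)(\Gamma+d\cdot\mu)$. Therefore

$$|w|^2\le|\mu-q|^2-\gamma\big(2-\gamma(K+\varepsilon_0)\big)(\Gamma+d\cdot\mu).\tag{9}$$

It remains to bound $\Gamma+d\cdot\mu$ from below when $\rho\ge\delta$. The function $D-\min_{\mathbb R^L_+}D$ has a positive minimum on the compact set $\{\mu\ge0:\rho(\mu)=\delta\}$. By convexity there is thus a $\kappa>0$, depending on $\delta$, such that

$$\Gamma+s\cdot\mu=\nabla D(\mu)\cdot(\mu-q)\ge D(\mu)-D(q)\ge\kappa\rho.$$

So either $\Gamma\ge\kappa\rho/2$, or $s_l\mu_l\ge\kappa\rho/(2L)$ for some $l$. In the second case $d_l/s_l\ge\min\{1,\varepsilon_0\kappa\delta/(2L|s|^2)\}$, so $d_l\mu_l$ is at least a positive constant times $\rho$. In both cases (7) follows from (9). □

*Proof of Proposition 2.1:* Replacing $c$ by $c+\theta b$, we may assume $b=0$. By Lemma A.2,

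$$\mathbb E[\rho_{k+1}^2\mid\mu^{(k)}]\le\rho_k^2-\gamma\kappa_1\rho_k\mathbf 1_{\{\rho_k\ge1\}}+2h\operatorname{tr}\Sigma.\tag{10}$$

Hence $n^{-1}\sum_{k<n}\mathbb E\rho_k$ is bounded, and the averaged laws of the $\mu^{(k)}$ are tight. The update is continuous in $\mu$, so all their limit points are invariant. □

We now show that the prices stay close to $\bar U$.

*Lemma A.3:* Along a sequence as in Theorem 3.1:

1) Steady states $\nu$ satisfy $\nu(\rho\ge\delta)\to0$ for each $\delta>0$.

2) If $\rho_0\to0$ in probability and $n=\lfloor t/h\rfloor$ with $t$ fixed, then

$$\varepsilon:=\max_{k\le n}\max\{\rho_k,|\eta_k|\}\to0\quad\text{in probability}.$$

*Proof:* For $h\le1$ we have $|\mathbb E\eta_k|\le Mh$ and $\mathbb E|\eta_k|^j\le Mh^{j/2}$ for $j=2,3,4$. Expanding the fourth power gives

$$\mathbb E|w+\eta_k|^4\le|w|^4+Mh\,(|w|^3+|w|^2+h).$$

Fix $\delta\le1$. If $\rho\ge\delta$, then (7) gives $|w|^4\le\rho^4-\gamma\kappa_\delta\rho^3$. Since $h=\gamma\theta$, half of this decrease absorbs $Mh(\rho^3+\rho^2)$ once $\theta$ is small enough. For such $\theta$,

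$$\mathbb E[\rho_{k+1}^4\mid\mu^{(k)}]\le\rho_k^4-\tfrac12\gamma\kappa_\delta\rho_k^3\mathbf 1_{\{\rho_k\ge\delta\}}+Mh(\delta^2+h).\tag{11}$$

Lemma A.1 now gives $\nu(\rho\ge\delta)=O(\theta)$, which is part 1.

By (11), $\rho_k^4+(n-k)Mh(\delta^2+h)$ is a nonnegative supermartingale for $k\le n$, given $\mu^{(0)}$. For $x>0$, the maximal inequality yields

$$\mathbb P\Big(\max_{k\le n}\rho_k\ge x\Big)\le\mathbb P(\rho_0>\delta)+\frac{\delta^4+Mt(\delta^2+h)}{x^4}.$$

Pass to the limit along the sequence, and then let $\delta\to0$. Finally, $\mathbb P(\max_{k\le n}|\eta_k|\ge x)\le(n+1)Mh^2/x^4\to0$. □

Next we examine the motion along $\bar U$. Assume $\dim\bar U\ge1$, and fix $q_0$ in the relative interior of $\bar U$. Put $Q=\bar U-q_0\subset S$ and $z_k=P(\mu^{(k)}-q_0)$. Define $u_k$ by

$$z_{k+1}=z_k+P\eta_k+u_k.$$

*Lemma A.4:* Let $n$ and $\varepsilon$ be as in Lemma A.3. There are a constant $\beta>0$ and numbers $\omega_k\ge0$ such that, for all $k<n$ and $x\in Q$,

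$$|u_k|\le M\omega_k,\qquad u_k\cdot(z_{k+1}-x)\le M\varepsilon\,\omega_k,\qquad u_k\cdot z_{k+1}\le(M\varepsilon-\beta)\,\omega_k.\tag{12}$$

*Proof:* Write

$$\mu^{(k+1)}=\mu^{(k)}+\eta_k-\gamma s+\gamma\sum_i\big(y_i(\mu^{(k)})-y_i^*\big)a_i+\lambda,$$

where $\lambda\ge0$ and $\lambda_l>0$ only if $\mu_l^{(k+1)}=0$. By Lemma 2.1, $Ps=0$, and $Pa_i=0$ whenever $y_i^*<r_i$. Hence

$$u_k=\sum_l\lambda_lPe_l+\gamma\sum_{i:\,y_i^*=r_i}\big(r_i-y_i(\mu^{(k)})\big)P(-a_i).$$

Consider the affine functions $\mu_l$, together with $B_i/r_i-a_i\cdot\mu$ for the users with $y_i^*=r_i$. All of them are nonnegative on $\bar U$. Let $f_1,\dots,f_J$ be those that are not constant on $\bar U$; the others have gradients orthogonal to $S$. Since $q_0$ is in the relative interior, $\beta=\min_jf_j(q_0)>0$. We have shown that

$$u_k=\sum_j\omega_{kj}P\nabla f_j,\qquad\omega_{kj}\ge0,$$

where $\omega_{kj}>0$ only if $f_j(\mu^{(k)})\le0$ or $f_j(\mu^{(k+1)})\le0$.

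By (6), $|\mu^{(k+1)}-\mu^{(k)}|\le2\rho_k+|\eta_k|\le3\varepsilon$. The point $q_0+z_{k+1}$ is the projection of $\mu^{(k+1)}$ onto the affine hull of $\bar U$, so it lies within $\varepsilon$ of $\mu^{(k+1)}$. Thus $\omega_{kj}>0$ implies $f_j(q_0+z_{k+1})\le M\varepsilon$, and hence

$$P\nabla f_j\cdot(z_{k+1}-x)\le M\varepsilon-f_j(q_0+x).$$

Now $f_j(q_0+x)\ge0$ for $x\in Q$, and $f_j(q_0)\ge\beta$. This gives (12) with $\omega_k=\sum_j\omega_{kj}$. □

*Lemma A.5:* If $W$ is a Brownian motion with nonsingular covariance, then (3) has at most one invariant law.

*Proof:* Fix an open ball whose closure lies in the interior of $Q$. For any $x\in Q$, some driving path makes the solution follow the segment from $x$ to the center of the ball in unit time, with $R=0$. By continuity and the full support of $W$, the point $X(1)$ lies in the ball with positive probability.

Until it leaves the ball, $X$ is a nondegenerate diffusion with bounded drift. Its killed transition law is therefore equivalent to volume on the ball. So every invariant law dominates a measure equivalent to that volume. Distinct ergodic laws are mutually singular, and hence there is at most one invariant law. □

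*Proof of Theorem 3.1:* If $\bar U$ is a point, everything follows from Lemma A.3. Assume that it is not. We regard $X$ as a process in $Q$ by subtracting $q_0$.

1) Fix $t$ and put $n=\lfloor t/h\rfloor$. We first bound $\Omega=\sum_{k<n}\omega_k$. By (12),

$$|z_k+P\eta_k|^2=|z_{k+1}-u_k|^2\ge|z_{k+1}|^2+2(\beta-M\varepsilon)\omega_k.$$

Summation gives

$$2(\beta-M\varepsilon)\,\Omega\le|z_0|^2+\sum_{k<n}\big(2z_k\cdot\eta_k+|\eta_k|^2\big).\tag{13}$$

With probability tending to one, $|z_k|\le1+\operatorname{diam}Q$ for all $k\le n$. On the right of (13), replace $z_k$ by 0 whenever it exceeds this bound. The sum is then a martingale with variance $O(nh)$, plus terms of total expected absolute value $O(nh)$. Since $\varepsilon\to0$ in probability, $\Omega$ is bounded in probability.

For $0\le v\le t$, define

$$Z(v)=z_{\lfloor v/h\rfloor},\qquad Y^h(v)=z_0+\sum_{k<\lfloor v/h\rfloor}P\eta_k,\qquad R^h(v)=\sum_{k<\lfloor v/h\rfloor}u_k.$$

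Then $Z=Y^h+R^h$. Likewise $X=Y+R$, where $Y(v)=X(0)+W(v)-vPb$. By Donsker's theorem, $Y^h$ converges in law to $Y$. By Skorokhod's representation, we may place the processes on one probability space so that $\varepsilon'=\sup_{v\le t}|Y^h(v)-Y(v)|\to0$ in probability.

The path $\Delta=R^h-R$ is right-continuous, has bounded variation, and stays within $\varepsilon'$ of $Z-X$. Integration by parts gives

$$|\Delta(v)|^2\le2\int_{(0,v]}\Delta\cdot dR^h-2\int_{(0,v]}\Delta\cdot dR.$$

The jump $u_k$ of $R^h$ occurs when $Z=z_{k+1}$. Applying (12) with $x=X((k+1)h)$, we get

$$\int_{(0,v]}\Delta\cdot dR^h\le M(\varepsilon+\varepsilon')\,\Omega.$$

The path $Z$ stays within $\varepsilon$ of $Q$. The defining property of $R$ therefore gives

$$-\int_{(0,v]}\Delta\cdot dR\le(\varepsilon+\varepsilon')\,|R|(t),$$

where $|R|(t)<\infty$ is the total variation of $R$. Hence $\sup_{v\le t}|\Delta(v)|\to0$ in probability, and the same holds for $Z-X$. Since $|\mu^{(k)}-q_0-z_k|\le\varepsilon$, part 1 follows.

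2) By Lemma A.3, any sequence of steady states is tight, and its limit points are supported on $\bar U$. Apply part 1 to the stationary chains along a convergent subsequence. The law of $\mu^{(\lfloor t/h\rfloor)}$ does not depend on $t$, so the limit is invariant for $X$. By Lemma A.5 it is unique, and the whole sequence converges. The functions (1) are bounded and continuous, and on $\bar U$ they equal $y_i^*$ and $y_i^*\,a_i\cdot\mu$. This gives the limits of the means.

3) Rescale time by $v_0$ and apply part 2 of Theorem 2.1 with $\Phi(\mu)=b\cdot\mu/v_0$. □

*Proof of Proposition 4.1:* Fix $q\in\bar U$. The derivation of (6) and (9) works for this $q$ with $d=0$ and $\varepsilon_0=0$. It gives

$$\mathbb E\big[|\mu^{(1)}-q|^2\mid\mu^{(0)}=\mu\big]\le|\mu-q|^2-\gamma(2-\gamma K)\Gamma+2\gamma\theta\operatorname{tr}\Sigma.$$

By Lemma A.1, $\int\Gamma\,d\nu$ is at most the right side of (4).

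If $y_i(\mu)<y_i^*$, then $a_i\cdot\mu=B_i/y_i(\mu)$ and $a_i\cdot q\le B_i/y_i^*$. The $i$th term of (8) is then at least $B_i(y_i-y_i^*)^2/(y_iy_i^*)$. The case $y_i(\mu)>y_i^*$ is symmetric. This lower bound is convex in $y_i$, so Jensen's inequality gives (4). □

*Proof of Theorem 4.1:* By (10) and Lemma A.1, $\int\rho\,d\nu\le1+2\theta L/\kappa_1$. The steady states are therefore tight. Take a convergent subsequence and run the stationary chains.

Let $\Psi$ be the coordinatewise reflection map,

$$\Psi(x)_l(t)=x_l(t)+\max\Big\{0,\ \sup_{v\le t}\big(-x_l(v)\big)\Big\}.$$

It is Lipschitz for the uniform norm. The path $\mu^h(t)=\mu^{(\lfloor t/h\rfloor)}$ is the image under $\Psi$ of

$$t\mapsto\mu^{(0)}+\sqrt{2h}\sum_{k<\lfloor t/h\rfloor}\zeta_k-\frac1\theta\int_0^{h\lfloor t/h\rfloor}\nabla D(\mu^h(v))\,dv.$$

The gradient $\nabla D$ is bounded and Lipschitz. Donsker's theorem and Gronwall's inequality thus show that $\mu^h$ converges in law to the solution of (3) with $Q=\mathbb R^L_+$, $\Phi=D/\theta$, and covariance $2I$. The limit of the steady states is invariant for this process.

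Since $D$ grows at least linearly on $\mathbb R^L_+$, the function $e^{-D/\theta}$ is integrable. Theorem 2.1 and Lemma A.5 then identify the limit as $\nu_\theta$. □
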